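# The Additive Cost of Network Simplification in the Gaussian $N$-Relay Diamond Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-antenna, full-duplex Gaussian diamond network with $N$ relays and fixed, known gains. Nazaroglu, Özgür and Fragouli showed that some $k$ relays retain a fraction $\frac{k}{k+1}$ of its capacity up to an additive gap, and that this fraction is optimal. We ask how far their gap can be reduced. Previous guarantees lose order $\log N$ bits even when half of the relays are kept. We show that some $k$ relays always achieve
$$\frac{k}{k+1}\Big(C-3\log\frac Nk-O(\log\log 4k)\Big),$$
where $C$ is the true capacity, and we construct networks that require a gap of $3\log\frac Nk-8$. The $\log\log$ term becomes an absolute constant if the fraction is relaxed to $\frac{k}{k+2}$.

For networks of capacity $o(N)$ we obtain an exact constant: some $N/2+o(N)$ relays come within $3+o(1)$ bits of capacity, and three bits is optimal. These results do not require an approximation of the capacity to the same accuracy. The main tool is a transformation of an arbitrary code for the whole network into a code for a subnetwork.

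## I. Introduction

Suppose that a source reaches a destination through a layer of $N$ wireless relays, and that we switch off half of them. If we choose the half well, how many bits of capacity do we lose?

Nazaroglu, Özgür and Fragouli [1] introduced questions of this kind under the name network simplification. Let $C$ be the capacity of a Gaussian diamond network, $\overline C$ its cut-set bound, and $C_k$ the capacity of its best $k$-relay subnetwork. Their theorem, combined with the relaying strategies of [2], gives
$$C_k\ge\frac{k}{k+1}\big(\overline C-G\big)-2\log k,\qquad G=\max\Big(3\log N-\log\frac{27}{4},\,2\log N\Big).\tag{1}$$
They also proved that the fraction $\frac k{k+1}$ cannot be increased.

The room for improvement is therefore in the additive gap, which is often the larger loss. For $k=N/2$, the fraction costs about $2C/N$ bits, while the gap in (1) is about $5\log N$ bits. One would expect the gap to depend on the proportion of relays that are removed, and not on their number.

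We show that this is correct up to a doubly logarithmic term. The smallest $G^*(N,k)$ for which
$$C_k\ge\frac{k}{k+1}\big(C-G^*(N,k)\big)\tag{2}$$
holds in every $N$-relay diamond network satisfies
$$3\log\frac Nk-8\;\le\;G^*(N,k)\;\le\;3\log\frac Nk+O(\log\log 4k).$$
When $C=o(N)$ and we may keep $o(N)$ additional relays, the worst-case answer to the opening question is $3+o(1)$ bits. One bit pays for the lost receive antennas, and two pay for the lost beamforming.

The difficulty is that published approximations locate $C$ only within order $\log N$ bits. Comparing an upper bound for the large network with an achievable rate for the small one introduces this uncertainty into the answer. We instead start from an arbitrary code for the large network, and let each selected relay simulate several discarded ones. This is sufficient unless $C/k$ is large. For large $C/k$ we use an explicit relaying strategy, together with a converse that accumulates information from many cuts.

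## II. Related Work and Positioning

The closest work is [1]. Its gap was originally linear in $k$. The form (1) follows from the work of Chern and Özgür [2], who approximate the capacity of the diamond network within $2\log N$ bits; a logarithmic gap was obtained independently in [3]. Niesen and Diggavi [4] give an approximation with a gap independent of $N$ when all relays have the same gains. Later simplification results treat half-duplex relays [5], [6] and routing in general topologies [7]. These works determine worst-case fractions of a cut-set expression. Our subject is the optimal additive term, for the capacity itself and for arbitrary gains.

Several of our ingredients come from earlier work. Comparing two unknown capacities by simulation is in the spirit of network equivalence [8]. We use noisy network coding [9] and superposition-based partial decode-and-forward, as in [2]. The greedy selection in Appendix B extends the one behind [1, Lemma 1], and our extremal networks replicate the two relays of the antisymmetric example in [1]. Wu and Özgür [10] showed that the cut-set bound is loose for Gaussian relay networks, and transportation inequalities were applied to relay converses in [11]. Our converse uses the inequalities of Talagrand [12] and Stam [13]. Its accounting of the rate spent on relay noise resembles the converse for the Gaussian CEO problem [14].

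## III. Model

We use the model of [1]. After removing phases and normalizing powers, the received signals are
$$Y_i=\sqrt{s_i}\,X+Z_i\quad(i\in[N]),\qquad Y=\sum_{i=1}^N t_iX_i+Z,$$
where $s_i=\mathrm{SNR}\,|h_{is}|^2$ and $t_i=\sqrt{\mathrm{SNR}}\,|h_{id}|$. The noises are independent $\mathcal{CN}(0,1)$. Every node knows the gains and has unit power, averaged over messages and noise. Logarithms are to base 2.

For a set $\Lambda$ of relays, with complement $\overline\Lambda$, put
$$S(\Lambda)=\sum_{i\in\Lambda}s_i,\quad T(\Lambda)=\sum_{i\in\Lambda}t_i,\quad g(\Lambda)=\log\big(1+S(\Lambda)\big),\quad f(\Lambda)=\log\big(1+T(\Lambda)^2\big).$$
The cut-set bound implies [1, Section V]
$$C\le g(\overline\Lambda)+f(\Lambda)\qquad\text{for every }\Lambda.\tag{3}$$

A *scheme* of length $n$ consists of the following.

- A pair $(Q,X)$, independent of the noises, with $X\in\mathbb C^n$ and $\mathbb E\|X\|^2\le n$.
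- For each relay, a signal $U_i=t_iX_i\in\mathbb C^n$ with $\mathbb E\|U_i\|^2\le nt_i^2$, computed from $Y_i$, $Q$ and private randomness.

Its *value* is $\frac1nI(X;Y|Q)$. We use the standard fact that $C$ is the supremum of the values of schemes. Every value is achievable by coding over blocks of length $n$, with $Q$ as a time-sharing variable and the relay powers as input costs. Causality is met by delaying all relays by one block. Conversely, by Fano's inequality, schemes with deterministic relays, finitely supported $X$ and constant $Q$ already approach $C$.

Capacity is nondecreasing in every gain. By Minkowski's inequality, $\sum_{i\in\Lambda}U_i$ has power at most $T(\Lambda)^2$.

## IV. Main Results

**Theorem 1.** *Let $1\le k<N$. Every Gaussian $N$-relay diamond network satisfies*
$$C_k\ge\frac{k}{k+1}\Big(C-3\log\frac Nk-\kappa_k\Big),\qquad \kappa_k=\max\big(37,\;19+3\log\log4k\big).\tag{4}$$
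*Moreover, there is an $N$-relay diamond network with*
$$C_k\le\frac{k}{k+1}\Big(C-3\log\frac Nk+8\Big).\tag{5}$$

**Remark 1.** In (4), $\kappa_k$ can be replaced by $37$ if $C_k\le300k$ or $C_k\ge4k\log4k$. In addition, every network satisfies
$$C_k\ge\frac{k}{k+2}\Big(C-3\log\frac Nk-17\Big).$$

The next theorem removes the additive constant when the relays are many compared with the capacity.

**Theorem 2.** *Let $M\ge2$ be an integer and let $0<\varepsilon\le1$. Every Gaussian $N$-relay diamond network has a subnetwork with at most*
$$\frac NM+\frac{2C+\log(N^3/\varepsilon^2)}{\varepsilon}+2$$
*relays and capacity at least $C-3\log M-4\varepsilon$. Moreover, for every $N$ there is a network with $C\le3\log(N+2)$ in which $C_k\le C-3\log\frac N{k+2}$ for all $k$.*

For fixed $M$ and networks with $C=o(N)$, we may let $\varepsilon\to0$ slowly. The worst-case cost of keeping $N/M+o(N)$ relays is then $3\log M+o(1)$ bits.

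Section V develops the simulation argument. Theorem 1 is proved in Section VI and Theorem 2 in Section VII.

## V. Comparing the Capacities of Two Diamond Networks

### A. Merging Relays

To see the idea, suppose that the network consists of $M$ copies of each of $k$ relays. One relay can imitate its $M$ copies if its source SNR is multiplied by $M$ and its destination SNR by $M^2$. We show that undoing these two changes costs at most $\log M$ and $2\log M$ bits, however many relays there are.

**Lemma 1.** *Partition the relays into sets $D_s,D_d$ and groups $K_1,\dots,K_q$. Let $\alpha\ge1$ and $\beta>1$. Let $C'$ be the capacity of a $q$-relay network whose gains satisfy $s'_r\ge S(K_r)/\alpha$ and $t'_r\ge T(K_r)/\sqrt\beta$. Then*
$$C\le C'+\log(\alpha\beta)+\log\big(1+S(D_s)\big)+\log\Big(1+\frac{T(D_d)^2}{\beta-1}\Big).$$

*Proof:* We transform an arbitrary scheme in four steps. In each step, $Y$ is the output of the current scheme.

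*Step 1: remove $D_s$.* Put $Y'=Y-\sum_{i\in D_s}U_i$. Given $(X,Q)$, the signals $Y'$ and $Y_{D_s}$ are independent. Hence
$$I(X;Y|Q)\le I(X;Y',Y_{D_s}|Q)\le I(X;Y'|Q)+n\log\big(1+S(D_s)\big).$$

*Step 2: remove $D_d$ and divide every $t_i$ by $\sqrt\beta$.* Let $W\sim\mathcal{CN}(0,(\beta-1)I)$ be independent of everything else. Put $Y'=Y-\sum_{i\in D_d}U_i+W$. Then $Y'/\sqrt\beta$ is the output of the new network, and
$$\begin{aligned}I(X;Y|Q)-I(X;Y'|Q)&\le I(X;Y|Y',Q)\\&\le h(Y-Y')-h(Z|Z+W)\\&\le n\log\frac{T(D_d)^2+\beta-1}{(\beta-1)/\beta}.\end{aligned}$$
The second line follows by also conditioning the subtracted entropy on all the $U_i$.

*Step 3: divide every $s_i$ by $\alpha$.* With fresh $Z'\sim\mathcal{CN}(0,I)$, define
$$V=\sqrt{\alpha-1}\,X+Z',\qquad \hat X=\frac{\sqrt{\alpha-1}}{\alpha}V,\qquad X'=\sqrt\alpha\,(X-\hat X).$$
The power of $X'$ is at most $\alpha\big(\alpha^{-2}+(\alpha-1)\alpha^{-2}\big)=1$. Use $X'$ as the input and $(Q,V)$ as the time-sharing variable. Relay $i$ receives $\sqrt{s_i}(X-\hat X)+Z_i$, and recovers its former observation by adding $\sqrt{s_i}\hat X$. The output is unchanged, and
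$$I(X';Y|Q,V)=I(X;Y|Q,V)\ge I(X;Y|Q)-I(X;V|Q)\ge I(X;Y|Q)-n\log\alpha.$$

*Step 4: merge each group.* In terms of the current gains, replace a group $K$ by one relay with gains $S(K)$ and $T(K)$. Let $u$ be a real unit vector with $\sqrt{S(K)}\,u=(\sqrt{s_i})_{i\in K}$. From each received symbol $y$, the relay forms $uy+(I-uu^{\mathsf T})Z''$, with fresh standard Gaussian $Z''$. Given the source input, this vector has the joint law of the observations of the group. The relay applies the maps of the group's members and delivers $\sum_{i\in K}U_i$, whose power is at most $T(K)^2$. This step loses nothing.

Adding the losses proves the lemma. $\square$

### B. Very Strong Destination Links

The next lemma allows us to treat all sufficiently strong destination links alike.

**Lemma 2.** *Let a network with at most $k$ relays have capacity $C'$. Increase $t_i$ arbitrarily for some relays that satisfy $\log t_i^2\ge\theta$, and let $C''$ be the resulting capacity. Then*
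$$C'\ge\min\big(C''-1,\;\theta-2k-1\big).$$

*Proof:* The functions $f$ and $g$ refer to the unmodified network. Let each relay form $\hat Y_i=Y_i+\hat Z_i$, with fresh unit Gaussian noise.

Fix a set $P$ of relays. Let the relays outside $P$ apply fixed maps of length $n$ to $(\hat Y_i,Q)$, and regard them as part of the channel. Write $Y_0=Z+\sum_{i\notin P}U_i$. The relays in $P$ use independent $\mathcal{CN}(0,I)$ inputs. Noisy network coding [9, Theorem 1] achieves, per block,
$$\min_{\Lambda\subseteq P}\;I(X,X_\Lambda;\hat Y_{P\setminus\Lambda},Y|X_{P\setminus\Lambda},Q)-I(Y_\Lambda;\hat Y_\Lambda|X,X_P,\hat Y_{P\setminus\Lambda},Y,Q).$$
The second term equals $n|\Lambda|$. By the chain rule, and because Gaussian noise is the worst noise for a Gaussian input, the first term is at least
$$I(X;\hat Y_{P\setminus\Lambda},Y_0|Q)+n\log\Big(1+\frac{\sum_{i\in\Lambda}t_i^2}{1+T(\overline P)^2}\Big).$$
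The Cauchy–Schwarz inequality gives $1+T(\overline P\cup\Lambda)^2\le(1+|\Lambda|)\big(1+T(\overline P)^2+\sum_{i\in\Lambda}t_i^2\big)$. Therefore
$$C'\ge\min_{\Lambda\subseteq P}\Big\{\tfrac1nI(X;\hat Y_{P\setminus\Lambda},Y_0|Q)+f(\overline P\cup\Lambda)-f(\overline P)-2|\Lambda|\Big\}.\tag{6}$$

Let $P^*$ minimize $F(P)=g(P)+f(\overline P)+2|P|$.

*Case 1: some modified relay lies outside $P^*$.* Then $F(P^*)\ge\theta$. Apply (6) with $P$ equal to the set of all relays and with $X$ Gaussian. The mutual information term is at least $g(\overline\Lambda)-1$. Thus $C'\ge F(P^*)-2k-1\ge\theta-2k-1$.

*Case 2: all modified relays lie in $P^*$.* Take $P=P^*$. By Step 3 above, the modified network with every $s_i$ halved has capacity at least $C''-1$. Take any scheme for that network, of value $R$, and view its relay observations as $\hat Y_i/\sqrt2$. Its output can be generated from $(\hat Y_P,Y_0,Q)$, so $I(X;\hat Y_P,Y_0|Q)\ge nR$.

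The relays outside $P$ can run this scheme in the unmodified network. Subtracting the linear estimate of $X$ based on $\hat Y_{P\setminus\Lambda}$ gives
$$\tfrac1nI(X;\hat Y_\Lambda|\hat Y_{P\setminus\Lambda},Y_0,Q)\le\log\frac{2+S(P)}{2+S(P\setminus\Lambda)}\le g(P)-g(P\setminus\Lambda).$$
Each term in (6) is therefore at least $R+F(P\setminus\Lambda)-F(P)\ge R$. Hence $C'\ge C''-1$. $\square$

## VI. The Additive Gap Is Approximately $3\log\frac Nk$

Write $m=N/k$. The guarantee (4) follows from two propositions.

**Proposition 1.** *If $\gamma>0$ and $C\ge(k+1)\gamma+3\log m+3\log(2+\gamma)+12$, then $C_k\ge k\gamma$.*

**Proposition 2.** *If $\gamma\ge4\log4k$ and $C\ge(k+1)\gamma+3\log m+37$, then $C_k\ge k\gamma$.*

The examples for both theorems come from the following family.

**Lemma 3.** *Take $n_1$ relays with $(s_i,t_i)=(s,L)$ and $n_2$ relays with $(s_i,t_i)=(L,t)$. The capacity is at most $\log(1+n_1s)+\log(1+n_2^2t^2)$, and it tends to this value as $L\to\infty$.*

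*Proof of Theorem 1:* Apply Proposition 1 in contrapositive form, with $\gamma$ decreasing to $C_k/k$. This gives
$$C\le\frac{k+1}{k}C_k+3\log m+3\log\Big(2+\frac{C_k}k\Big)+12.\tag{7}$$
If $C_k<4k\log4k$, the last two terms total at most $3\log(5\log4k)+12\le\kappa_k$. Otherwise, Proposition 2 gives $C\le\frac{k+1}kC_k+3\log m+37$ in the same way. This proves (4). Remark 1 also follows, since $3\log302<25$ and $3\log(2+\gamma)\le\gamma+5$.

For (5), use Lemma 3 with $n_1=\lfloor N/2\rfloor\ge N/3$, $n_2=\lceil N/2\rceil$ and $s=t=1/k$. For large $L$,
$$C\ge\log\frac m3+2\log\frac m2\ge3\log m-4.$$
The upper bound of Lemma 3, applied to each subnetwork, gives $C_k\le2$. Hence $C-\frac{k+1}kC_k\ge3\log m-8$. $\square$

We prove Proposition 1 and Lemma 3 here. Proposition 2 is proved in Appendix B.

*Proof of Proposition 1:* Set
$$M=\lceil(2+\gamma)m\rceil,\quad a=\gamma+8,\quad\theta=k\gamma+2k+1,\quad J=\Big\lceil\frac{\theta+2\log k}{a}\Big\rceil.$$
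Classify the relays by $\log(k^2t_i^2)$. Values below $a$ form $D_d$. Values in $[ja,(j+1)a)$ form bin $j$, for $1\le j<J$. Values of at least $Ja$ form bin $J$.

Sort each bin by decreasing $s_i$ and cut it into consecutive groups of $M$ relays, the last possibly smaller. Select the first relay of each group. Since $\theta+2\log k\le k(\gamma+4)$, the number selected is at most
$$\frac NM+J<\frac{k}{2+\gamma}+\frac{k(\gamma+4)}{\gamma+8}+1\le k+1,$$
so it is at most $k$.

Put $\alpha=M$ and $\beta=M^22^a$. The selected relay $r$ of a group $K$ satisfies $S(K)\le\alpha s_r$. Outside bin $J$, it also satisfies $T(K)^2\le\beta t_r^2$. In bin $J$, increase $t_r$ as needed to make this inequality hold. Let $C''$ be the capacity of the selected relays after these increases.

We have $T(D_d)^2\le m^22^a\le\beta-1$ and $M\le\frac32(2+\gamma)m$. Lemma 1, with $D_s=\emptyset$, gives
$$C''\ge C-3\log M-a-1\ge k\gamma+1.$$
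Every modified relay originally had $\log t_r^2\ge Ja-2\log k\ge\theta$. By Lemma 2, the selected relays achieve $k\gamma$ with their original gains. $\square$

*Proof of Lemma 3:* The upper bound is (3). For achievability, the source superimposes two Gaussian codewords, of powers $1-\eta$ and $\eta$. For large $L$, the relays of the second kind decode both, and they transmit the second message coherently. The relays of the first kind quantize their observations finely and transmit the indices.

For large $L$, the destination decodes these indices while treating the other signal as noise, and subtracts their codewords. It then decodes the second message at rate $\log(1+n_2^2t^2)$, and the first message from the quantized observations. As $\eta$ and the distortion tend to zero, the rate of the first message tends to $\log(1+n_1s)$. $\square$

## VII. Three Bits per Halving in Networks of Capacity $o(N)$

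*Proof of Theorem 2:* Let $D_s$ contain the relays with $s_i<\varepsilon/N$. Let $D_d$ contain the other relays with $t_i^2<\varepsilon/N^2$. Then $S(D_s)\le\varepsilon$ and $T(D_d)^2\le\varepsilon$.

Relay $i$ alone achieves $\log(1+\min(s_i,t_i^2))$, so $\min(s_i,t_i^2)<2^C$. We bin the remaining relays as follows.

- If $t_i^2<2^C$, then $\log t_i^2\in[\log(\varepsilon/N^2),C)$. Bin these relays by $\log t_i^2$, with width $\varepsilon$, and sort each bin by decreasing $s_i$.
- Otherwise, $\log s_i\in[\log(\varepsilon/N),C)$. Bin these relays by $\log s_i$, with width $\varepsilon$, and sort each bin by decreasing $t_i$.

There are at most $2+\big(2C+\log(N^3/\varepsilon^2)\big)/\varepsilon$ bins. Cut each into groups of $M$ as before, and select the first relay of each group. The number selected is at most $N/M$ plus the number of bins.

Lemma 1 applies with $\alpha=M2^\varepsilon$ and $\beta=M^22^\varepsilon\ge4$. The loss is at most
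$$3\log M+2\varepsilon+\log(1+\varepsilon)+\log(1+\varepsilon/3)\le3\log M+4\varepsilon.$$

For the second statement, use Lemma 3 with $s=t=1$, $n_1=\lfloor N/3\rfloor$ and $n_2=N-n_1$. For large $L$ we have $\log(4N^3/27)\le C\le3\log(N+2)$. A subnetwork with $k_1$ relays of the first kind and $k_2=k-k_1$ of the second has capacity at most
$$\log\big((1+k_1)(1+k_2)^2\big)\le\log\frac{4(k+2)^3}{27},$$
by the inequality of arithmetic and geometric means. $\square$

## VIII. Conclusions

At the optimal fraction $\frac k{k+1}$, the worst-case additive gap to the true capacity is $3\log\frac Nk$, within $O(\log\log4k)$ bits. For networks of capacity $o(N)$, reducing the number of relays to $N/2+o(N)$ costs $3+o(1)$ bits in the worst case.

Two questions remain open. We do not know whether the $\log\log$ term is needed in the range $300k<C_k<4k\log4k$. Also, the fraction and the additive gap are shown to be necessary by different networks. We have not shown that both losses occur in full in one network when $C_k/k$ is large.

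## Appendix A: An Upper Bound on the Capacity

*(used in the proof of Proposition 2)*

Fix any order of the relays and write $S_j=s_1+\dots+s_j$. For integers $\ell\ge0$, let $P_\ell=\{j\in[N]:S_j\le2^\ell\}$ and $\tau_\ell=T(\overline{P_\ell})$.

**Lemma 4.** *We have*
$$\sum_{\ell\ge0}\frac{2^C}{2^\ell(1+\tau_\ell^2)}\le2^{13}.$$

The bound (3) says only that each term is at most 2. The reason for the stronger statement is that a nearly tight cut forces some relay noise to reach the destination, and this noise accumulates across cuts.

*Proof:* In this proof, information quantities are in nats and are divided by $n$. Entropies are shifted so that $\mathcal{CN}(0,vI)$ has entropy $\ln v$. We write $|V|^2=\frac1n\mathbb E\|V\|^2$. We use two known inequalities.

- **Talagrand [12], applied conditionally.** Let $\xi\sim\mathcal{CN}(0,I)$ and let $\Omega$ be any random variable. From $(\xi,\Omega)$ and fresh randomness, one can construct $\tilde\xi\sim\mathcal{CN}(0,I)$, independent of $\Omega$, with $|\xi-\tilde\xi|^2\le I(\xi;\Omega)$. In particular,
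$$\big|\mathbb E[\xi|\Omega]\big|^2\le I(\xi;\Omega).\tag{8}$$
- **Stam [13], in its multidimensional form [15].** Let $V$ have finite power and a smooth positive density $p$. Its score $\rho=\frac12\nabla\ln p$, with the gradient taken in $\mathbb R^{2n}$, satisfies $|\rho(V)|^2\ge e^{-h(V)}$.

Fix a scheme with deterministic relays, finitely supported $X$ and constant $Q$. Let $R=I(X;Y)$. With $P_{-1}=\emptyset$, define
$$W_\ell=Z+\sum_{i\in P_\ell}U_i,\qquad\delta_\ell=h(W_\ell|X)-h(W_{\ell-1}|X),\qquad\Delta_\ell=\sum_{r>\ell}\delta_r.$$
The $U_i$ are independent given $X$, so $\delta_\ell\ge0$. Since $W_\ell=Y$ for large $\ell$, we have $\Delta_\ell=h(Y|X)-h(W_\ell|X)$. Put
$$d_r=\min(\delta_r,2),\qquad\eta_\ell=4\sum_{r=0}^{\ell}2^{(r-\ell)/2}d_r.$$

*Step 1: a lower bound on $I(X;W_\ell)$.* Let $W'=W_\ell-Z+Z'$, where $Z'$ is an independent copy of $Z$. Then $h(W')=h(W_\ell)$, $h(W'|Y)\ge h(Z')=0$ and $h(Y|W')\le\ln(2+\tau_\ell^2)$. Thus $h(Y)\le h(W_\ell)+\ln(2+\tau_\ell^2)$, and
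$$I(X;W_\ell)\ge R+\Delta_\ell-\ln(2+\tau_\ell^2).\tag{9}$$

*Step 2: decoupling the relay noise.* Fix $\ell$. With fresh standard Gaussian $Z_0$, put
$$A=2^{-\ell}\Big(\sum_{i\in P_\ell}\sqrt{s_i}\,Z_i+\sqrt{2^\ell-S(P_\ell)}\,Z_0\Big),\qquad V_0=X+A.$$
The noise $A$ has variance $2^{-\ell}$. For $i\in P_\ell$, the residuals $Y_i-\sqrt{s_i}V_0=Z_i-\sqrt{s_i}A$ are uncorrelated with $A$, and hence jointly independent of $(X,A)$. So $X-V_0-W_\ell$ is a Markov chain.

For $0\le r\le\ell$, let $Z^{(r)}$ collect the noises of the relays in $P_r\setminus P_{r-1}$. Write their contribution to $\sum_i\sqrt{s_i}Z_i$ as $c_r\xi_r$, where $\xi_r$ is standard Gaussian and $0\le c_r\le2^{r/2}$. Indices with $c_r=0$ are omitted. For $\Omega_r=(X,W_\ell,Z^{(r+1)},\dots,Z^{(\ell)})$,
$$I(\xi_r;\Omega_r)\le I(Z^{(r)};\Omega_r)=h(W_r|X)-h(W_{r-1}|X)=\delta_r.$$
Construct $\tilde\xi_r$, independent of $\Omega_r$, with $|\xi_r-\tilde\xi_r|^2\le d_r$. For this, use Talagrand's inequality if $\delta_r\le2$, and an independent copy otherwise.

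For $r'>r$, the vector $\tilde\xi_{r'}$ depends only on $\Omega_r$ and its own fresh randomness. The $\tilde\xi_r$ are therefore mutually independent, and jointly independent of $(X,W_\ell)$. Replacing each $\xi_r$ by $\tilde\xi_r$ in $A$ gives a vector $\tilde A$ with the law of $A$, independent of $(X,W_\ell)$. By the triangle and Cauchy–Schwarz inequalities,
$$2^\ell|A-\tilde A|^2\le\Big(\sum_{r=0}^\ell2^{(r-\ell)/2}\sqrt{d_r}\Big)^2\le\eta_\ell.\tag{10}$$

*Step 3: an upper bound on $I(X;W_\ell)$.* For $j=0,1,2$, let $V_{j+1}$ be $(X+V_j)/2$ plus fresh Gaussian noise of variance $2^{-\ell-j-2}$. Then $V_j-X$ has variance $2^{-\ell-j}$. The increments along $X,V_3,V_2,V_1,V_0$ are independent Gaussians, independent of $X$, and
$$X-V_3-V_2-V_1-V_0-W_\ell$$
is a Markov chain. Put $v=2^{-\ell-2}$.

The vector $V_1-X$ is $A/2$ plus independent noise of variance $v$. Given $(X,W_\ell)$, compare its law with that of $\tilde A/2$ plus the same noise, which is its unconditional law. Convexity of divergence and (10) give
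$$I(V_1;W_\ell|X)=I(V_1-X;X,W_\ell)\le\frac{|A-\tilde A|^2}{4v}\le\eta_\ell.$$
By the Markov property,
$$I(V_1-V_2;V_2,W_\ell)=I(V_1;W_\ell|V_2)\le I(V_1;W_\ell|X)\le\eta_\ell.$$

Let $H_\ell=h(V_2)$, the entropy of $X$ plus noise of variance $2^{-\ell-2}$. Let $\epsilon_\ell=H_\ell-H_{\ell+1}=I(V_2-V_3;V_2)$. Differentiating the Gaussian kernels in $p(v_2)\,p(w_\ell|v_2)$ shows that the conditional score of $V_2$ given $W_\ell$ is
$$\frac1v\,\mathbb E[V_1-V_2\,|\,V_2,W_\ell]-\frac2v\,\mathbb E[V_2-V_3\,|\,V_2].$$
The two terms are orthogonal, because the first has mean zero given $V_2$. By (8), the squared norm of the score is at most $(\eta_\ell+2\epsilon_\ell)/v$. The inequalities of Stam and Jensen now give
$$\frac{\eta_\ell+2\epsilon_\ell}{v}\ge e^{-h(V_2|W_\ell)}\ge e^{I(X;W_\ell)-H_\ell}.$$
Together with (9), this yields
$$\frac{e^R}{2^\ell(2+\tau_\ell^2)}\le4e^{H_\ell-\Delta_\ell}(\eta_\ell+2\epsilon_\ell).\tag{11}$$

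*Step 4: summing over $\ell$.* The power constraint gives $e^{H_\ell}\le2$. Also $0\le\epsilon_\ell\le\ln2$, because $I(X;V_3)\ge I(X;V_2)$. Hence
$$\sum_\ell e^{H_\ell}\epsilon_\ell\le2\sum_\ell\big(e^{H_\ell}-e^{H_{\ell+1}}\big)\le4.$$

Let $E_\ell=\exp\big(-\frac18\sum_{r>\ell}d_r\big)\in(0,1]$. For $r\le\ell$,
$$e^{-\Delta_\ell}\le E_\ell\le E_{r-1}e^{(\ell-r+1)/4},\qquad d_rE_{r-1}\le8(E_r-E_{r-1}).$$
Summing first over $\ell\ge r$ and then over $r$, we get
$$\sum_\ell e^{-\Delta_\ell}\eta_\ell\le\frac{32\,e^{1/4}}{1-e^{1/4}/\sqrt2}<450.$$
The sum of (11) over $\ell$ is therefore at most $4(900+8)<2^{12}$. Use $2+\tau_\ell^2\le2(1+\tau_\ell^2)$ and let $e^R$ tend to $2^C$. $\square$

## Appendix B: A Covering Problem

*(proof of Proposition 2)*

We first express partial decode-and-forward as a covering condition.

**Lemma 5.** *Let $c>0$. Suppose that finitely many intervals*
$$\big[\,c-\log t_{i_b}^2,\ \log(w_bs_{i_b})\,\big]$$
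*cover $[0,c]$, where $w_b>0$ and $\sum_bw_b\le1$. Then the subnetwork formed by the relays $i_b$ has capacity at least $c$.*

*Proof:* Pass to a minimal subcover. Intervals of the same relay are nested, so its relays are distinct. Number them $1,\dots,q$ from left to right, and choose $0=\rho_0\le\dots\le\rho_q=c$ with $[\rho_{l-1},\rho_l]$ inside interval $l$. Relay $l$ will carry a message of rate $\rho_l-\rho_{l-1}$.

On the first hop, degrade relay $l$ so that it sees $X$ in noise of variance $u_l=\sum_{j\ge l}1/s_j$. These variances decrease with $l$. Superposition coding achieves the required rates with power
$$\sum_l\big(2^{\rho_l}-2^{\rho_{l-1}}\big)u_l=\sum_j\frac{2^{\rho_j}-1}{s_j}\le\sum_jw_j\le1.$$
On the second hop, relay $l$ uses received power $2^{c-\rho_{l-1}}-2^{c-\rho_l}\le t_l^2$. Successive decoding in the order $1,\dots,q$ achieves the same rates. $\square$

*Proof of Proposition 2:* Let $c=k\gamma$. Order the relays so that $s_1\le\dots\le s_N$, and put $T_j=\sum_{i>j}t_i$. Let $b^*$ be the largest integer with $10\cdot4^{b^*}\le2^C$. The index $b$ ranges over $0,\dots,b^*$.

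*Step 1: candidate relays.* Let $j_b$ be the least $j\ge0$ with $T_j<2^{b+1}$, and let $\lambda_b=S_{j_b}$. By (3), $(1+\lambda_b)\cdot5\cdot4^b\ge2^C$. Hence $\lambda_b\ge1$, so $j_b\ge1$ and $T_0\ge2^{b+1}$.

The segments $[T_i,T_{i-1})$ have lengths $t_i$ and partition $[0,T_0)$. Let $n_b$ be the number of them that meet $[2^b,2^{b+1})$. Counting endpoints in the interiors of these windows gives $\sum_b(n_b-1)\le N$. Every segment that meets window $b$ has $i\ge j_b$. We can therefore choose a relay $i_b$ with
$$t_{i_b}\ge2^b/n_b,\qquad s_{i_b}\ge s_{j_b}.$$

*Step 2: weights.* If $2^\ell\ge\lambda_b$, then $\tau_\ell<2^{b+1}$, so $4^{-b}\le5/(1+\tau_\ell^2)$. Summing a geometric series in $b$ and applying Lemma 4,
$$\sum_b\frac{4^{-b}}{\lambda_b}\le\sum_{\ell\ge0}2^{-\ell}\sum_{b:\,\lambda_b\le2^\ell}4^{-b}\le\frac{20}3\sum_{\ell\ge0}\frac{2^{-\ell}}{1+\tau_\ell^2}\le2^{16-C}.$$
Put $y_b=\min_{b'\le b}2^{b'-b}\lambda_{b'}$. Then $y_b\le\lambda_b$, $y_{b+1}\le y_b/2$, and
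$$\sum_b\frac{4^{-b}}{y_b}\le\sum_{b'}\frac{4^{-b'}}{\lambda_{b'}}\sum_{b\ge b'}2^{b'-b}\le2^{17-C}.$$
So the weights $w_b=2^{C-17}4^{-b}/y_b$ sum to at most 1.

*Step 3: the intervals.* Let $\mu_b=y_b/s_{j_b}$, and define $\sigma(x)=s_i$ for $x\in(S_{i-1},S_i]$. The intervals $(y_b/2,y_b]$ are disjoint, and $\sigma\le s_{j_b}$ on the $b$th one. Hence
$$\sum_b\frac{\mu_b}2\le\int_0^{S_N}\frac{dx}{\sigma(x)}\le N.$$
Put $\nu_b=(n_b-1+\mu_b)/m$ and $e_b=2\log(1+\nu_b)$. Then $\sum_b\nu_b\le3k$, and so
$$\sum_be_b\le9k,\qquad e_b\le2\log4k\le\gamma/2.\tag{12}$$

Let $z_b=c-2b+2\log m$. Both $n_b/m$ and $\mu_b/m$ are at most $1+\nu_b$. Using the hypothesis on $C$, we obtain
$$c-\log t_{i_b}^2\le z_b+e_b,$$
$$\log(w_bs_{i_b})\ge C-17-2b-\log\mu_b\ge z_b+\gamma+20-e_b.$$
Thus interval $b$ of Lemma 5 contains $[z_b+e_b,\;z_b+\gamma+20-e_b]$.

*Step 4: greedy selection.* Start at $p=0$. While $p<c$, select the least $b$ with $z_b+e_b\le p$, and move to $p'=z_b+\gamma+20-e_b$.

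Such an index exists: $2b^*>C-\log40$ gives $z_{b^*}<-\gamma$, and so $z_{b^*}+e_{b^*}\le0$. The index is positive, because $z_0\ge c>p$. By minimality, $z_b+2+e_{b-1}>p$. Therefore
$$p'-p>\gamma+18-e_b-e_{b-1}>0,$$
and interval $b$ covers $[p,p']$.

The position increases strictly and $p'$ depends only on $b$, so no index is selected twice. By (12), $k$ steps would advance by more than $k(\gamma+18)-18k=c$. At most $k$ intervals therefore cover $[0,c]$, and Lemma 5 gives $C_k\ge c$. $\square$
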